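\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\iv}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Linear Ascending Constraints Give the Optimal Sum Capacity of Fading CDMA to within a Constant at Bounded SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signature sequences that maximize the sum capacity of synchronous CDMA are known when the received powers are deterministic. We consider $K$ users in $N$ dimensions of colored noise whose received powers are independent random variables, each with its own law. An algorithm with at most $\min(K,N)$ iterations solves a separable concave program with linear ascending constraints whose right sides are themselves variables. Its value bounds the ergodic sum capacity of every design in which a user knows at most its own channel. If the signal-to-noise ratios per user (in a fifth moment sense) and per dimension are bounded, fixed signatures attain this value up to an additive constant that depends only on that bound, and not on $K$ or $N$. Consequences for outage and for power control follow. The signatures come from an approximate Schur--Horn theorem with small off-diagonal entries.
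\end{abstract}

\section{Problem description}
\label{sec:problem}

Let $d_1,\ldots,d_K$ and $\Sigma$ be as follows.
\begin{itemize}
\item The received powers $d_k\ge0$ are independent random variables with means $p_k\in(0,\infty)$. Their laws may differ.
\item The noise covariance is $\Sigma=\diag(\sigma_1^2,\ldots,\sigma_N^2)$ with $1=\sigma_1^2\le\cdots\le\sigma_N^2$. This form costs only a choice of basis and of units.
\end{itemize}
If user $k$ is received along $v_k\in\mathbb{C}^N$, with $\|v_k\|^2=d_k$, and the receiver knows these vectors, the sum rate supported by the channel, in nats, is
\begin{equation}
\label{eq:MI}
\MI:=\log\det\Big(\Sigma+\sum_{k=1}^K v_kv_k^*\Big)-\log\det\Sigma .
\end{equation}
A \emph{fixed design} is a matrix $S=[s_1\cdots s_K]$ of deterministic unit vectors, the signatures, with $v_k=\sqrt{d_k}\,s_k$. We then write $\MI_S$ for (\ref{eq:MI}). A \emph{decentralized design} is any choice of independent random vectors $v_k$ with $\|v_k\|^2=d_k$. It allows a user to randomize its signature and to adapt it to its own channel. The problem is to maximize the ergodic sum capacity $\E\,\MI$.

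Our upper bound needs nothing more. For the matching lower bound we assume that, for some $\gamma>1$,
\begin{equation}
\label{eq:B}
\E d_k^5\le\gamma^4p_k\quad\text{for all }k,
\qquad\qquad
\sum_{k=1}^Kp_k\le\sum_{m=1}^N(\gamma-\sigma_m^2)^+ .
\end{equation}
The first condition holds if $d_k\le\gamma$, and for Rayleigh fading if $p_k\le\gamma/4$. It continues to hold if the user is independently switched off with any probability less than one. The second says that ordinary water-filling with the total mean power reaches a level of at most $\gamma$. There is no restriction on $K/N$ or on how weak a user may be.

For constant $d_k$ the problem was solved by Rupf \& Massey \cite{RM} (equal powers) and by Viswanath \& Anantharam \cite{VA99,VA02} (unequal powers, then colored noise). Padakandla \& Sundaresan \cite{PS} isolated the underlying problem, separable convex minimization under linear ascending constraints. They solved it in finitely many steps for a general class of costs, and proved that its value is monotone and convex in the constraint parameters.

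Under fading, Shamai \& Verd\'u \cite{SV} found the spectral efficiency of random signatures, and Kaya \& Ulukus \cite{KU} optimized signatures and powers as functions of the channels of all users. Fixed signatures have been studied for identical on-off users in white noise. In that setting Haikin, Gavish, Mixon \& Zamir \cite{HGMZ} conjecture that equiangular tight frames are asymptotically best (see also \cite{SZ}), and Kunisky \cite{Ku} established the limiting spectrum of their random subframes. For general laws and colored noise we know of no earlier determination of the optimum, even to leading order in $N$.

Here we determine it, under (\ref{eq:B}), to within a constant for the whole system, that is, to within $O(1/N)$ per dimension. Each random power is replaced by an effective power that depends on the water level. Ascending constraints then divide the users and the dimensions into blocks, and inside each block the signatures are chosen to have small correlations. Example \ref{ex:mixed} shows that using mean powers, or ignoring the correlations, can cost order $N$. Section \ref{sec:main} states the results, Section \ref{sec:examples} gives examples, and Section \ref{sec:proofs} has the proofs.

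\section{The Main Results}
\label{sec:main}

We use the following notation.
\begin{itemize}
\item $\iv{i,j}=\{i,\ldots,j\}$ and $L=\min(K,N)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $e_m$ is the $m$th coordinate vector.

\item For a water level $\nu>0$, put $H_m(\nu)=(1-\sigma_m^2/\nu)^+$ if $m\le N$, and $H_m(\nu)=0$ if $m>N$. This is the fraction of the power in dimension $m$ that is signal.

\item The share of a dimension that user $k$ takes at level $\nu$ is
\begin{equation}
\label{eq:A}
A_k(\nu):=\sup\Big\{\alpha\in[0,1):\ \E\frac{1}{1-\alpha+d_k/\nu}<1\Big\}.
\end{equation}

\item A \emph{profile} consists of a numbering of the users, a partition of $\iv{1,K}$ into intervals called blocks, levels $\nu_1\ge\cdots\ge\nu_K>0$ that are constant on each block, and numbers $\alpha_k\in(0,1)$. With
\[
y_k:=H_k(\nu_k),\qquad x_k:=\alpha_k\nu_k,\qquad \omega_k:=1+\frac{d_k-x_k}{\nu_k},
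\]
these must satisfy
\begin{equation}
\label{eq:P1}
\E\,\omega_k^{-1}=1,\qquad k\in\iv{1,K},
\end{equation}
and, on each block $\iv{i,j}$,
\begin{equation}
\label{eq:P2}
\alpha_i\ge\cdots\ge\alpha_j,\qquad
\sum_{m=i}^ly_m\ge\sum_{m=i}^l\alpha_m\ \text{ for }l\in\iv{i,j},\text{ with equality at }l=j .
\end{equation}
We call $x_k$ the \emph{effective power} of user $k$.

\item Given a profile, define
\begin{equation}
\label{eq:J}
J:=\sum_{m=1}^L\log\frac1{1-y_m}+\sum_{k=1}^K\log\omega_k,\qquad U:=\E J .
\end{equation}
Thus $J$ is a water-filling capacity plus one independent term for each user.
\end{itemize}

\begin{algorithm}
\label{alg}
\leavevmode
\begin{itemize}
\item \textbf{Inputs}: the functions $H_m$ and $A_k$. \textbf{Output}: a profile.
\item \textbf{Step 1}: Set $i\leftarrow1$.
\item \textbf{Step 2}: For each $l\in\iv{i,K}$, let $\theta_i^l$ be the solution $\nu$ of
\begin{equation}
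\label{eq:theta}
\sum_{m=i}^lH_m(\nu)=\text{the sum of the $l-i+1$ largest of }A_i(\nu),\ldots,A_K(\nu).
\end{equation}
Let $\xi=\max_l\theta_i^l$, and let $j$ be the largest index that attains the maximum.
\item \textbf{Step 3}: Renumber users $i,\ldots,K$ so that $A_i(\xi)\ge\cdots\ge A_K(\xi)$. Make $\iv{i,j}$ a block, and set $\nu_k\leftarrow\xi$ and $\alpha_k\leftarrow A_k(\xi)$ on it.
\item \textbf{Step 4}: If $j=K$, stop. Otherwise set $i\leftarrow j+1$ and go to Step 2.
\end{itemize}
\end{algorithm}

\noindent\emph{Remarks}:
\begin{itemize}
\item The rule of selecting the largest root is that of \cite{VA02,PS}. What changes is that the right sides of the constraints, and the order of the users, now depend on the level.
\item Equation (\ref{eq:P1}) has the form of the coherent potential condition for disordered media \cite{So}. Related fixed point equations appear in large random matrix analyses such as \cite{SV,TCSV}. Here it yields an inequality for every design and every finite $K$ and $N$.
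\end{itemize}

Our main result is the following.

\begin{theorem}
\label{thm:main}
Algorithm \ref{alg} puts out a profile in at most $L$ iterations. For any profile the following hold.
\begin{itemize}
\item[(a)] Every decentralized design satisfies $\E\,e^{\MI-J}\le1$, and hence $\E\,\MI\le U$.
\item[(b)] Under (\ref{eq:B}), there is a real fixed design $S$ with $\E|\MI_S-J|\le C(\gamma)$, where $C(\gamma)$ depends only on $\gamma$.
\end{itemize}
In particular, under (\ref{eq:B}), the optimal ergodic sum capacity lies in $[U-C(\gamma),U]$, whether the optimization is over fixed or over decentralized designs.
\end{theorem}

The constant comes from Gronwall's inequality and is large. We have not tried to reduce it. Example \ref{ex:identical} shows that it must grow with $\gamma$.

Two results lead to part (b). By the Schur--Horn theorem \cite[Ch.~9]{MO}, (\ref{eq:P2}) guarantees a symmetric matrix with eigenvalues $y$ and diagonal $\alpha$. That theorem says nothing on how the off-diagonal mass is spread. We show that it can be spread evenly if a small error in the diagonal is allowed.

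\begin{theorem}
\label{thm:SH}
Let $1\ge y_1\ge\cdots\ge y_n\ge0$ and $\alpha_1\ge\cdots\ge\alpha_n>0$. Suppose that $\sum_{m\le l}y_m\ge\sum_{m\le l}\alpha_m$ for all $l$, with equality at $l=n$. Then there is a real orthogonal $V$ such that $M=V\diag(y)V^T$ satisfies
\begin{equation}
\label{eq:SH}
\sum_k\frac{(M_{kk}-\alpha_k)^2}{\alpha_k}+\sum_{j\ne k}\frac{M_{jk}^4}{M_{jj}M_{kk}}\le C_0\,(y_1-y_n).
\end{equation}
Here $C_0$ is an absolute constant, and $0/0$ is read as $0$.
\end{theorem}

The second result is a deterministic test for a good design. Let $X=\diag(x_k)$, $P=\diag(p_k)$, and $\Lambda=\sum_{m\le L}\nu_my_m\,e_me_m^T$. Call $S$ \emph{aligned} if each $s_k$ lies in the span of those $e_m$ for which $m$ is in the block of $k$ and $y_m>0$.

\begin{proposition}
\label{prop:test}
Assume (\ref{eq:B}). If $S$ is aligned and $\|SPS^*\|\le\rho$, then
\[
U-\E\,\MI_S\le C(\gamma,\rho)\,D(S),\qquad
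D(S):=\|SXS^*-\Lambda\|_F^2+\sum_{j\ne k}p_jp_k|s_j^*s_k|^4 .
\]
\end{proposition}

The unweighted sum of fourth powers also enters the erasure Welch bound of \cite{HZG}.

Theorem \ref{thm:main} compares designs in each channel state, in the manner of the competitive optimality of Bell \& Cover \cite{BC}. It therefore applies to slow fading as well.

\begin{corollary}
\label{cor:outage}
Assume (\ref{eq:B}) and let $S$ be as in Theorem \ref{thm:main}(b). Every decentralized design satisfies $\E(\MI-\MI_S)^+\le C(\gamma)+1$.

Suppose in addition that $\mathcal V:=\sum_k\operatorname{Var}\log\omega_k\ge\delta N$. Fix $\gamma$, $\delta>0$ and $\epsilon\in(0,1)$, and let $z_\epsilon$ be the standard normal $\epsilon$-quantile. As $N\to\infty$, the supremum of the rates $R$ for which some decentralized design has $\Prob(\MI<R)\le\epsilon$ equals
\[
U+z_\epsilon\sqrt{\mathcal V}+O(N^{1/4}),
\]
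and the fixed design $S$ attains this expression.
\end{corollary}

Users that know their own channels may also control their powers. Let $\zeta_k\ge0$ be independent gains with means in $(0,\infty)$. A \emph{design with power control} consists of independent triples $(\zeta_k,\pi_k,v_k)$ with $\pi_k\ge0$, $\E\pi_k\le\bar P_k$ and $\|v_k\|^2=\zeta_k\pi_k$, where the budgets $\bar P_k>0$ are given.

\begin{corollary}
\label{cor:power}
Algorithm \ref{alg}, run with the functions $A_k$ of (\ref{eq:Apower}) below, yields numbers $\mu_k,u_k>0$ with $\E(\mu_k-u_k/\zeta_k)^+=\bar P_k$, and a profile for the received powers $d_k=\zeta_k(\mu_k-u_k/\zeta_k)^+$. Every design with power control satisfies $\E\,e^{\MI-J}\le1$ for this profile. If these $d_k$ satisfy (\ref{eq:B}), then the powers $(\mu_k-u_k/\zeta_k)^+$ and fixed signatures come within $C(\gamma)$ of the best ergodic sum capacity with power control.
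\end{corollary}

For random signatures, the asymptotic optimality of such water-filling in time is due to Viswanath, Tse \& Anantharam \cite{VTA}.

Finally, we identify the program that Algorithm \ref{alg} solves. Put
\begin{align*}
g_m(y)&=y\log\sigma_m^2+y+(1-y)\log(1-y),\qquad y<1,\\
T_k(\nu)&=\sup_{0\le a<1}\big\{a+\E\log(1-a+d_k/\nu)\big\},\qquad
\psi_k(\alpha)=\inf_{\nu>0}\big\{\alpha\log\nu+T_k(\nu)\big\}.
\end{align*}
As in \cite{PS}, let $\mathcal G(\alpha)$ be the infimum of $\sum_{m\le L}g_m(y_m)$ over $y\in[0,1)^L$ subject to $\sum_{m\le l}y_m\ge\sum_{m\le l}\alpha_m$ for $l<L$ and $\sum_{m\le L}y_m=\sum_{m\le K}\alpha_m$. Write $\alpha^\downarrow$ for the decreasing rearrangement of $\alpha$.

\begin{proposition}
\label{prop:program}
We have
\[
U=\max_{\alpha\in\mathbb R_+^K}\Big\{\sum_{k=1}^K\psi_k(\alpha_k)-\mathcal G(\alpha^\downarrow)\Big\}.
\]
The objective is concave, and every profile attains the maximum. In particular, $U$ is the same for all profiles.
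\end{proposition}

\section{Examples}
\label{sec:examples}

\begin{example}[No fading]
If $d_k=p_k$, then (\ref{eq:P1}) gives $x_k=p_k$ and $\omega_k=1$. The Schur--Horn theorem, applied in each block, gives signatures with $SPS^*=\Lambda$, for which $\MI_S=U$. So the upper bound is exact, and we recover the multilevel water-filling of \cite{VA02} and \cite[Example 2]{PS}.
\end{example}

\begin{example}[Steady and intermittent users]
\label{ex:mixed}
Let $N=2n$ and $\Sigma=I$. There are $n$ users with $d_k=6$, and $2n$ users for whom $d_k$ is $0$ or $12$ with equal probability. Condition (\ref{eq:B}) holds with $\gamma=12$.

There is a profile with two blocks. The steady users take $n$ dimensions, with $\nu_k=7$ and $x_k=6$. The others share the remaining $n$ dimensions, with $\nu_k=5$, $x_k=2$ and $\omega_k\in\{3/5,3\}$. Hence
\[
U=n\log7+n\log5+n\log(9/5)=n\log63 ,
\]
and the optimum is $n\log 63-O(1)$.

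All users have the same mean power, so the designs that are optimal for the means are those with $SS^*=\frac32I$ \cite{RM}. Let $S_1$ hold the steady users' signatures in such a design. Then $I+SXS^*=4(I+S_1S_1^*)$. By (\ref{eq:fixedS}) below and Hadamard's inequality,
\[
\E\,\MI_S\le n\log(9/5)+2n\log4+n\log2=n\log57.6 .
\]
Every design that is optimal for the mean powers therefore loses order $N$.

The right effective powers do not suffice either. Give each steady user a dimension and put two intermittent users on each remaining dimension. Then $SXS^*=\Lambda$, but $\E\,\MI_S=n\log(7\sqrt{65})<n\log 56.5$.
\end{example}

\begin{example}[Identical users]
\label{ex:identical}
Let $\Sigma=I$ and $K>N$, and let all $d_k$ have the same law. There is a profile with one block, and every unit norm tight frame has $SXS^*=\Lambda$. If the frame is equiangular, then $|s_j^*s_k|^2\le1/N$. Under (\ref{eq:B}) this gives $\|SPS^*\|\le\gamma$ and $D(S)\le\gamma^2$. So an equiangular tight frame, when one exists, is optimal to within a constant, as the conjecture of \cite{HGMZ} would suggest.

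Now take $K=2$ and $N=1$, with $d_k$ equal to $0$ or $\bar d$ with equal probability. Then $\nu=\sqrt{1+2\bar d}$ and $U=2\log\frac{1+\nu}{2}$, while $\E\,\MI=\frac12\log(1+\bar d)+\frac14\log(1+2\bar d)$. The difference grows like $\frac14\log\bar d$. The constant in Theorem \ref{thm:main} thus cannot be independent of $\gamma$.
\end{example}

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries}

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\gamma$, and in Section \ref{sec:test} also on $\rho$. In any profile $y_1\ge\cdots\ge y_K$, and $\sum y_m=\sum\alpha_k$ on each block. Since $\omega_k=1-\alpha_k+d_k/\nu_k$, equation (\ref{eq:P1}) gives
\begin{equation}
\label{eq:eff}
\E[d_k/\omega_k]=x_k .
\end{equation}

\begin{lemma}
\label{lem:A}
The function $A_k$ is continuous and nonincreasing, and $0<A_k(\nu)\le p_k/\nu$. If $\alpha=A_k(\nu)<1$, then $\E(1-\alpha+d_k/\nu)^{-1}=1$.
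\end{lemma}

\begin{proof}
The expectation $F(\alpha,\nu)$ in (\ref{eq:A}) is continuous, strictly increasing in $\alpha$, and increasing in $\nu$. Also $F(0,\nu)<1$. So for $\alpha\in[0,1)$, the inequality $A_k(\nu)>\alpha$ is equivalent to $F(\alpha,\nu)<1$, and $A_k(\nu)<\alpha$ is equivalent to $F(\alpha,\nu)>1$. This gives everything but the upper bound. That follows from Jensen's inequality, $F(\alpha,\nu)\ge(1-\alpha+p_k/\nu)^{-1}$.
\end{proof}

\begin{lemma}
\label{lem:alg}
Let $A_1,\ldots,A_K$ be continuous, nonincreasing and strictly positive on $(0,\infty)$, with limit $0$ at infinity. Then Algorithm \ref{alg} stops within $L$ iterations. Its output has nonincreasing levels, satisfies (\ref{eq:P2}), and has all $\alpha_k<1$.
\end{lemma}

\begin{proof}
Suppose $i\le N$, as holds initially. The left side of (\ref{eq:theta}) minus the right side is continuous, negative for $\nu\le\sigma_i^2$, strictly increasing afterwards, and eventually positive. So $\theta_i^l$ exists and is unique. After Step 3,
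\begin{equation}
\label{eq:atxi}
\sum_{m=i}^lH_m(\xi)\ge\sum_{k=i}^lA_k(\xi),\qquad l\in\iv{i,K},
\end{equation}
with equality at $l=j$. This gives (\ref{eq:P2}), and $\alpha_k\le\alpha_i\le y_i<1$ on the block.

If $N\le j<K$, then passing from $l=j$ to $l=K$ increases only the right side of (\ref{eq:atxi}), which is impossible. So $j=K$ or $j<N$. Hence $i\le L$ in every iteration, and there are at most $L$ iterations. Finally, subtracting the equality at $j$ from (\ref{eq:atxi}) shows that $\theta_{j+1}^l\le\xi$ for all $l>j$.
\end{proof}

\begin{lemma}
\label{lem:det}
For any profile and any $u_1,\ldots,u_K\in\mathbb C^N$,
\[
\log\frac{\det(\Sigma+\sum_ku_ku_k^*)}{\det\Sigma}\le\sum_k\frac{\|u_k\|^2}{\nu_k}+\sum_{m\le L}\Big(\log\frac1{1-y_m}-y_m\Big).
\]
\end{lemma}

\begin{proof}
Let $B$ have columns $u_k/\sqrt{\nu_k}$. Let $\mu_m$ and $\lambda_m$, $m\le L$, be the squared singular values of $B$ and of $\Sigma^{-1/2}B\diag(\sqrt{\nu_k})$, in decreasing order. Horn's inequality for the singular values of a product \cite[Ch.~9]{MO} gives
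\[
\prod_{m\le l}\lambda_m\le\prod_{m\le l}\frac{\mu_m\nu_m}{\sigma_m^2},\qquad l\in\iv{1,L}.
\]
Since $t\mapsto\log(1+e^t)$ is convex and increasing,
\[
\sum_m\log(1+\lambda_m)\le\sum_m\log(1+\mu_m\nu_m/\sigma_m^2).
\]
The left side is the quantity to be bounded. The function $\mu\mapsto\log(1+\mu\nu_m/\sigma_m^2)-\mu$ is maximized over $\mu\ge0$ at $y_m$, with value $-\log(1-y_m)-y_m$. It remains to note that $\sum_m\mu_m=\sum_k\|u_k\|^2/\nu_k$.
\end{proof}

\begin{lemma}
\label{lem:bounds}
Under (\ref{eq:B}), any profile satisfies
\[
\frac{p_k}{1+\gamma}\le x_k\le p_k\le\gamma,\qquad 1<\nu_k\le2\gamma,\qquad
\alpha_k,\,y_k\le1-\frac1{2\gamma},
\]
and $\E|d_k-x_k|^q\lesssim p_k$ for $1\le q\le5$.
\end{lemma}

\begin{proof}
H\"older's inequality gives $\E d_k^q\le\gamma^{q-1}p_k$ for $1\le q\le 5$, and then $p_k^2\le\E d_k^2$ gives $p_k\le\gamma$. Jensen's inequality in (\ref{eq:P1}) gives $x_k\le p_k$. The moment bound follows.

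The first index $i$ of a block has $y_i\ge\alpha_i>0$, so $\nu_i>\sigma_i^2\ge1$. Hence $\omega_k\le1+d_k$. By (\ref{eq:eff}) and the Cauchy--Schwarz inequality, $x_k\ge p_k^2/\E[d_k(1+d_k)]\ge p_k/(1+\gamma)$.

Let $\iv{1,j}$ be the first block and put $F(\nu)=\sum_{m\le\min(j,N)}(\nu-\sigma_m^2)^+$. Then $F(\nu_1)=\sum_{k\le j}x_k$. If $j\le N$ and $\sigma_j^2\le\gamma$, this is at most $j\gamma\le F(2\gamma)$. Otherwise it is at most $\sum_kp_k\le F(\gamma)$ by (\ref{eq:B}). As $F$ is strictly increasing on $[1,\infty)$, we get $\nu_1\le2\gamma$. Finally, every $\alpha_k$ and $y_k$ is at most $y_1=1-1/\nu_1$.
\end{proof}

\begin{lemma}
\label{lem:frob}
If $\|u_l\|\le1$, $\eta_l\in\mathbb R$ and $w_l>0$, then
\begin{equation}
\label{eq:frob1}
\Big\|\sum_l\eta_lu_lu_l^*\Big\|_F^2\le\Big\|\sum_lw_lu_lu_l^*\Big\|\sum_l\frac{\eta_l^2}{w_l}.
\end{equation}
If $S$ has unit columns and $\|SPS^*\|\le\rho$, then for every matrix $B$,
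\begin{equation}
\label{eq:frob2}
\sum_{j,k}p_jp_k|s_j^*Bs_k|^2\le\rho^2\|B\|_F^2,\qquad
\sum_kp_k|s_k^*Bs_k|^2\le\rho\|B\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
The left side of (\ref{eq:frob1}) is $\sum_{l,k}\eta_l\eta_k|u_l^*u_k|^2$. Apply $2\eta_l\eta_k\le\eta_l^2w_k/w_l+\eta_k^2w_l/w_k$. In (\ref{eq:frob2}), the first sum is $\|P^{1/2}S^*BSP^{1/2}\|_F^2$, and the second is at most $\|BSP^{1/2}\|_F^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The statement on the algorithm follows from Lemmas \ref{lem:A} and \ref{lem:alg}.

\medskip\noindent\emph{Part (a).} We use only that the pairs $(\omega_k,v_k)$ are independent and that
\begin{equation}
\label{eq:only}
\E\big[\|v_k\|^2/\omega_k\big]\le x_k ,
\end{equation}
which holds by (\ref{eq:eff}). By (\ref{eq:P1}), $\prod_k\omega_k^{-1}$ is a probability density. Let $\E'$ be the expectation that it defines. Under $\E'$ the $v_k$ are still independent, $\E'\|v_k\|^2\le x_k$, and
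\[
\E\,e^{\MI-J}=\prod_m(1-y_m)\cdot\frac{\E'\det(\Sigma+\sum_kv_kv_k^*)}{\det\Sigma}.
\]
For positive definite $A$ we have $\det(A+vv^*)=\det A\,(1+v^*A^{-1}v)$. Averaging the determinant over $v_2,\ldots,v_K$ thus gives $a+v_1^*Bv_1$, with $a$ and the positive semidefinite $B$ deterministic. Its mean is at most $a+x_1\|B\|$, which is its value at a suitable deterministic vector $u_1$ with $\|u_1\|^2=x_1$.

Replace $v_1$ by $u_1$, and repeat for $v_2,\ldots,v_K$. Lemma \ref{lem:det} then gives
\[
\E\,e^{\MI-J}\le\exp\Big(\sum_k\alpha_k-\sum_my_m\Big)=1 ,
\]
and Jensen's inequality gives $\E\,\MI\le U$.

For a fixed design the determinant is affine in each $d_k$, so its mean under $\E'$ is exactly $\det(\Sigma+SXS^*)$. In that case Jensen's inequality gives
\begin{equation}
\label{eq:fixedS}
\E\,\MI_S\le\sum_k\E\log\omega_k+\log\frac{\det(\Sigma+SXS^*)}{\det\Sigma}.
\end{equation}

\medskip\noindent\emph{Part (b).} We use Theorem \ref{thm:SH} and Proposition \ref{prop:test}, which are proved below. In each block take $V$ and $M$ from Theorem \ref{thm:SH}, indexed by the block. For $k$ in the block put
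\[
u_k=\sum_m\sqrt{\nu_my_m}\,V_{km}\,e_m ,
\]
where $m$ runs over the indices of the block with $y_m>0$. Then $\sum_ku_ku_k^T=\Lambda$. Also $u_j^Tu_k=\nu_kM_{jk}$ within a block, and vectors from different blocks are orthogonal.

Let $x_k'=\|u_k\|^2$ and $s_k=u_k/\|u_k\|$. If $u_k=0$, take $s_k=e_i$, where $i$ is the first index of the block. This design is aligned. Since $y$ is nonincreasing with values in $[0,1]$, its ranges on the blocks add up to at most $1$. Summing (\ref{eq:SH}) over the blocks therefore gives
\begin{equation}
\label{eq:summed}
\sum_k\frac{(x_k'-x_k)^2}{x_k}\lesssim1,\qquad
\sum_{j\ne k}x_j'x_k'|s_j^Ts_k|^4\lesssim1 .
\end{equation}

Let $W=\{k:x_k'<x_k/2\}$. By (\ref{eq:summed}) and Lemma \ref{lem:bounds}, $\sum_{k\in W}p_k\lesssim1$, and $p_k\lesssim x_k'$ outside $W$. Hence
\[
\|SPS^T\|\lesssim\|\Lambda\|+\sum_{k\in W}p_k\lesssim1 .
\]
Next, $SXS^T-\Lambda=\sum_k(x_k-x_k')s_ks_k^T$ has Frobenius norm $\lesssim1$, by (\ref{eq:frob1}) with weights $x_k$. In the second term of $D(S)$, the pairs outside $W$ contribute $\lesssim1$ by (\ref{eq:summed}). The other pairs contribute at most $2\|SPS^T\|\sum_{k\in W}p_k\lesssim1$.

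Thus $D(S)\lesssim1$, and Proposition \ref{prop:test} gives $\E(J-\MI_S)\lesssim1$. By part (a), $\E(\MI_S-J)^+\le\E\,e^{\MI_S-J}\le1$. Therefore $\E|\MI_S-J|\lesssim1$. \qed

\subsection{Proof of Theorem \ref{thm:SH}}

We may assume that $\alpha$ is strictly decreasing. Otherwise, replace $y$ and $\alpha$ by $(1-\eta)y+\eta u$ and $(1-\eta)\alpha+\eta u$, with $u\in(0,1]^n$ strictly decreasing, and let $\eta\downarrow0$. The orthogonal group is compact. The left side of (\ref{eq:SH}) is continuous, because $M_{jk}^2\le M_{jj}M_{kk}$.

\medskip\noindent\emph{A path between $\alpha$ and $y$.} Start with $z=y$. Call $l$ tight if $\sum_{m\le l}z_m=\sum_{m\le l}\alpha_m$. Cutting after each tight index divides $\iv{1,n}$ into intervals, which we call cells. Pick a cell $\Gamma$ with at least two elements, and let $\bar z$ be the mean of $z$ on it. Run $\dot z_a=\bar z-z_a$ for $a\in\Gamma$ until a new index becomes tight. This takes finite time, because $\bar z$ is also the mean of $\alpha$ on $\Gamma$, and so is smaller than the first entry of $\alpha$ on $\Gamma$.

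Repeat this. Throughout, $z$ is nonincreasing, lies in $[0,1]^n$, and has partial sums at least those of $\alpha$. After at most $n-1$ stages all indices are tight and $z=\alpha$. Let $\Delta$ be the range (maximum minus minimum) of $z$ on the moving cell. The sum of the ranges of all cells decreases at rate $\Delta$, and does not increase when a cell is cut. So $\int\Delta\,dt\le y_1-y_n$.

Now reverse time. We obtain $z(t)$, $0\le t\le T$, with $z(0)=\alpha$ and $z(T)=y$. It satisfies $\dot z_a=z_a-\bar z$ on a cell $\Gamma_t$ and is stationary elsewhere. Every earlier cell is contained in $\Gamma_t$ or disjoint from it. With $n_t=|\Gamma_t|$, put
\[
\kappa_k=\int_0^T\frac{\Delta_t}{n_t}\,\mathbf 1\{k\in\Gamma_t\}\,dt,\qquad\text{so that}\qquad\sum_k\kappa_k\le y_1-y_n .
\]

\medskip\noindent\emph{A martingale with eigenvalues $z(t)$.} Let $\Omega$ be antisymmetric, with $d\Omega_{ab}=n_t^{-1/2}dB_{ab}$ for $a<b$ in $\Gamma_t$, where the $B_{ab}$ are independent standard Brownian motions. Entries outside $\Gamma_t\times\Gamma_t$ do not move. Let $\Pi_t$ be the projection on the coordinates in $\Gamma_t$, and solve
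\[
dV=V\Big(d\Omega-\frac{n_t-1}{2n_t}\,\Pi_t\,dt\Big),\qquad V(0)=I .
\]
Since $d\Omega\,d\Omega^T=\frac{n_t-1}{n_t}\Pi_t\,dt$, the matrix $V$ stays orthogonal. By the nesting of the cells, $V_{ka}(t)=0$ when $a\in\Gamma_t$ and $k\notin\Gamma_t$.

Put $M(t)=V\diag(z(t))V^T$. By It\^o's formula, the drift of $M$ is $V\diag(\delta)V^T$, where $\delta_a=0$ outside $\Gamma_t$ and
\[
\delta_a=(z_a-\bar z)-\frac{n_t-1}{n_t}z_a+\frac1{n_t}\sum_{b\in\Gamma_t\setminus\{a\}}z_b=0,\qquad a\in\Gamma_t .
\]
So $M$ is a continuous martingale with $M(0)=\diag(\alpha)$ and $0\preceq M\preceq I$, and
\[
dM_{jk}=\sum_{a<b}(z_b-z_a)(V_{ja}V_{kb}+V_{jb}V_{ka})\,d\Omega_{ab}.
\]
On $\Gamma_t$ we have $(z_a-z_b)^2\le\Delta_t(z_a+z_b)$. The quadratic variation therefore satisfies
\begin{equation}
\label{eq:QV}
\frac{d\langle M_{jk}\rangle}{dt}\le\frac{2\Delta_t}{n_t}\sum_{a,b\in\Gamma_t}(z_a+z_b)V_{ja}^2V_{kb}^2
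\le\frac{2\Delta_t}{n_t}(M_{jj}+M_{kk})\,\mathbf 1\{k\in\Gamma_t\}.
\end{equation}

\medskip\noindent\emph{Estimates.} It suffices to bound the mean of the left side of (\ref{eq:SH}), at $M=M(T)$, by an absolute constant times $\sum_k\kappa_k$.

Let $m_k=\sup_t|M_{kk}(t)-\alpha_k|$. Since $\E M_{kk}(t)=\alpha_k$, (\ref{eq:QV}) and Doob's inequality give $\E m_k^2\le16\kappa_k\alpha_k$. This takes care of the first sum.

Call $k$ bad if $m_k\ge\alpha_k/2$. Each term of the second sum is at most $M_{jk}^2$, and $\sum_jM_{jk}^2\le M_{kk}$. For bad $k$ we have $M_{kk}\le3m_k\le6m_k^2/\alpha_k$. So the pairs with a bad member contribute at most $192\sum_k\kappa_k$ in the mean.

Now fix $j<k$, so that $\alpha_j\ge\alpha_k$. Let $\tau$ be the first time at which $|M_{jj}-\alpha_j|\ge\alpha_j/2$ or $|M_{kk}-\alpha_k|\ge\alpha_k/2$, and let $\tau=T$ if there is none. By (\ref{eq:QV}), $\langle M_{jk}\rangle_\tau\le6\kappa_k\alpha_j$. The Burkholder--Davis--Gundy inequality \cite[Ch.~IV]{RY} gives, with an absolute constant $c$,
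\[
\E M_{jk}(\tau)^4\le c\,\E\langle M_{jk}\rangle_\tau^2\le6c\,\kappa_k\alpha_j\,\E M_{jk}(T)^2 .
\]
If neither index is bad, then $\tau=T$ and $M_{jj}M_{kk}\ge\alpha_j\alpha_k/4$. Counting both orders, such pairs contribute in the mean at most
\[
48c\sum_k\frac{\kappa_k}{\alpha_k}\sum_{j<k}\E M_{jk}(T)^2\le48c\sum_k\kappa_k .
\]
Some realization of $V(T)$ therefore satisfies (\ref{eq:SH}). \qed

\subsection{Proof of Proposition \ref{prop:test}}
\label{sec:test}

We move the powers from $x_k$ to $d_k$ along a path on which first order effects have mean zero. We then show that a measure of correlation grows by at most a constant factor along this path.

\medskip\noindent\emph{The path.} Put $c_k=1/\nu_k$, $a_k=d_k-x_k$ and $h_k=a_k/\omega_k$. Then $\E h_k=0$ by (\ref{eq:P1}) and (\ref{eq:eff}), and $|h_k|\le2\gamma|a_k|$ by Lemma \ref{lem:bounds}. For $t\in[0,1]$ define
\[
b_k=\frac{ta_k}{1+(1-t)c_ka_k},\qquad r_k=1+c_kb_k=\frac1{1-tc_kh_k}.
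\]
Then $b_k$ moves monotonically from $0$ to $a_k$, with $\dot b_k=h_kr_k^2$. Let
\[
Q=\Big(\Sigma+\sum_k(x_k+b_k)s_ks_k^*\Big)^{-1},\qquad G=S^*QS,\qquad Z=G-\diag(c_k/r_k).
\]
Since $0\preceq Q\preceq I$,
\begin{equation}
\label{eq:rows}
|G_{jk}|\le1,\qquad\sum_lp_l|G_{jl}|^2\le\rho .
\end{equation}
The quantity that we control is
\[
\varphi(t)=\E\,\Phi(Z),\qquad\Phi(Z)=\sum_{j\ne k}p_jp_k|Z_{jk}|^4+\sum_kp_kZ_{kk}^2 .
\]
The entries of $Z$ are bounded and $|\dot b_k|\lesssim|a_k|(1+|a_k|)^2$. We may therefore differentiate under the expectations below.

\medskip\noindent\emph{Freezing one user.} A superscript $l$ means that $b_l$ has been set to $0$. Such quantities are independent of $d_l$. Put
\[
\varepsilon_l=Z^l_{ll}=G^l_{ll}-c_l,\qquad q_l=1+b_lG_{ll}^l=r_l+b_l\varepsilon_l .
\]
The Sherman--Morrison formula gives
\begin{equation}
\label{eq:SM}
Qs_l=\frac{Q^ls_l}{q_l},\qquad
G_{jk}=G^l_{jk}-\frac{b_l}{q_l}G^l_{jl}G^l_{lk},\qquad
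Z_{ll}=\frac{\varepsilon_l}{q_lr_l}.
\end{equation}
From $Q^l\preceq(I+x_ls_ls_l^*)^{-1}$ we get $G^l_{ll}\le1/(1+x_l)$. Since $b_l\ge-x_l$, it follows that $q_l\ge1/(1+x_l)$ and $r_l\ge1-\alpha_l$. Hence
\begin{equation}
\label{eq:qr}
\frac1{2\gamma}\le q_l,\,r_l\le1+|a_l| .
\end{equation}

The event $\mathcal E_l=\{d_l\le2\gamma\}$ has probability at least $1/2$. So $\E Y\le2\E[Y\mathbf 1_{\mathcal E_l}]$ for every $Y\ge0$ that is independent of $d_l$. On $\mathcal E_l$, (\ref{eq:SM}) and (\ref{eq:qr}) give
\begin{equation}
\label{eq:compare}
|\varepsilon_l|\lesssim|Z_{ll}|,\qquad|G^l_{jl}|\lesssim|G_{jl}|,\qquad|G^l_{jk}|\lesssim|G_{jk}|+|G_{jl}||G_{lk}| .
\end{equation}
In particular,
\begin{equation}
\label{eq:eps}
\sum_lp_l\,\E\varepsilon_l^2\lesssim\varphi .
\end{equation}

\medskip\noindent\emph{The derivative of $Z$.} We have $\dot Q=-\sum_lh_lr_l^2Qs_ls_l^*Q$. By (\ref{eq:SM}), this equals $B-\sum_lh_lQ^ls_ls_l^*Q^l$, where
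\[
B=\sum_l\eta_lQs_ls_l^*Q,\qquad\eta_l=h_l(q_l^2-r_l^2)=h_lb_l\varepsilon_l(q_l+r_l).
\]
The derivative of $c_l/r_l$ is $-c_l^2h_l$. Consequently,
\begin{equation}
\label{eq:Zdot}
\dot Z=S^*BS-\sum_lh_lR^l ,
\end{equation}
where $R^l_{jk}=G^l_{jl}G^l_{lk}$ for $(j,k)\ne(l,l)$, and $R^l_{ll}=\varepsilon_l(G^l_{ll}+c_l)$. Note that $|\varepsilon_l|/(2\gamma)\le|R^l_{ll}|\le2|\varepsilon_l|$. By (\ref{eq:SM}) and (\ref{eq:qr}),
\begin{equation}
\label{eq:diff}
|Z_{jk}-Z^l_{jk}|\lesssim|a_l|\,|R^l_{jk}|\qquad\text{for all }j,k .
\end{equation}
For $j=k=l$ this uses $|(q_lr_l)^{-1}-1|\le|q_l^{-1}-1|/r_l+|r_l^{-1}-1|\lesssim|a_l|$.

Write $\Phi'(Z)[\,\cdot\,]$ for the real derivative of $\Phi$. We bound the contributions of the two terms of (\ref{eq:Zdot}) to $\dot\varphi=\E\,\Phi'(Z)[\dot Z]$.

\medskip\noindent\emph{The first term.} The Cauchy--Schwarz inequality, (\ref{eq:rows}) and (\ref{eq:frob2}) give
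\[
|\Phi'(Z)[S^*BS]|\lesssim\Phi(Z)^{1/2}\|B\|_F .
\]
Apply (\ref{eq:frob1}) to the vectors $Qs_l$, with weights $w_l=p_l+x_l+b_l$. These satisfy $w_l\ge|b_l|$ and $\sum_lw_lQs_ls_l^*Q\preceq\rho Q^2+Q$. Thus
\[
\|B\|_F^2\lesssim\sum_l|a_l|^3(1+|a_l|)^2\varepsilon_l^2 .
\]
Since $\varepsilon_l$ is independent of $a_l$, Lemma \ref{lem:bounds} and (\ref{eq:eps}) give $\E\|B\|_F^2\lesssim\varphi$. So the first term contributes $\lesssim\varphi$.

\medskip\noindent\emph{The second term.} Since $\E h_l=0$, we have $\E\,h_l\Phi'(Z^l)[R^l]=0$. Subtract this, and use (\ref{eq:diff}) together with $\big||z|^2z-|w|^2w\big|\lesssim|z-w|(|w|^2+|z-w|^2)$. The result is
\[
\big|\E\,h_l\Phi'(Z)[R^l]\big|\lesssim\E\big[a_l^2(1+a_l^2)Y_l\big]\lesssim p_l\,\E Y_l ,
\]
where
\[
Y_l=\sum_{j\ne k}p_jp_k\big(|G^l_{jk}|^2|R^l_{jk}|^2+|R^l_{jk}|^4\big)+\sum_kp_k|R^l_{kk}|^2
\]
is independent of $d_l$. On $\mathcal E_l$, (\ref{eq:compare}) shows that $Y_l$ is at most a constant times
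\begin{equation}
\label{eq:triple}
\sum_{j\ne k}p_jp_k\big(|G_{jk}|^2|G_{jl}|^2|G_{lk}|^2+|G_{jl}|^4|G_{lk}|^4\big)+\sum_{k\ne l}p_k|G_{kl}|^4+p_lZ_{ll}^2 .
\end{equation}

Multiply (\ref{eq:triple}) by $p_l$ and sum over $l$. The last two terms give exactly $\Phi(Z)$. The first summand is symmetric in $j$ and $k$, and at least one of them differs from $l$. At the cost of a factor $2$ we may thus assume $k\ne l$. The expression in parentheses is at most
\[
|G_{jl}|^2|G_{jk}|^4+2|G_{jl}|^2|G_{lk}|^4 .
\]
Sum the first part over $l$ and the second over $j$, using (\ref{eq:rows}). Since $j\ne k$ and $l\ne k$, the total is at most $3\rho\,\Phi(Z)$. Hence $\sum_lp_l\,\E Y_l\lesssim\varphi$.

We have shown that $\dot\varphi\lesssim\varphi$. By Gronwall's inequality, $\varphi(t)\lesssim\varphi(0)$ on $[0,1]$.

\medskip\noindent\emph{The loss in capacity.} Let $\Sigma_0=\Sigma+\Lambda$ and
\[
f(t)=\E\Big[\log\det Q^{-1}-\sum_k\log r_k\Big]-\log\det\Sigma_0 .
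\]
Since $\det\Sigma=\det\Sigma_0\prod_m(1-y_m)$, we have $f(1)=\E\,\MI_S-U$. Using (\ref{eq:SM}) and $\E\,h_l\varepsilon_l=0$,
\[
\dot f=\sum_l\E\,h_lr_l^2Z_{ll}=\sum_l\E\,h_l\varepsilon_l\frac{r_l}{q_l}=-\sum_l\E\,\frac{h_lb_l}{q_l}\,\varepsilon_l^2 .
\]
Here $|h_lb_l/q_l|\lesssim a_l^2$, so (\ref{eq:eps}) gives $|\dot f|\lesssim\varphi(0)$. It remains to show that $\varphi(0)\lesssim D(S)$ and $-f(0)\lesssim D(S)$.

Put $E=SXS^*-\Lambda$, so that $Q(0)=(\Sigma_0+E)^{-1}$. The matrix $B_0=Q(0)-\Sigma_0^{-1}$ has $\|B_0\|\le1$ and $\|B_0\|_F\le\|E\|_F$. Alignment gives $\Sigma_0^{-1}s_k=c_ks_k$. Hence
\[
Z_{kk}(0)=s_k^*B_0s_k,\qquad Z_{jk}(0)=c_k\,s_j^*s_k+s_j^*B_0s_k\quad(j\ne k),
\]
and $\varphi(0)\lesssim D(S)$ follows from (\ref{eq:frob2}).

Finally, $f(0)=\log\det(I+F)$ with $F=\Sigma_0^{-1/2}E\,\Sigma_0^{-1/2}$. We have $\tr F=\sum_k\alpha_k-\sum_my_m=0$ and $I+F\succeq\Sigma_0^{-1}\Sigma\succeq I/(2\gamma)$. For $1+u\ge1/(2\gamma)$ we have $u-\log(1+u)\lesssim u^2$. So $-f(0)\lesssim\|F\|_F^2\le D(S)$. \qed

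\subsection{Proof of Corollary \ref{cor:outage}}

The first statement follows from $(\MI-\MI_S)^+\le e^{\MI-J}+|J-\MI_S|$. For the second, Theorem \ref{thm:main} and Markov's inequality give, for every decentralized design and every $t>0$,
\[
\Prob(\MI<R)\ge\Prob(J<R-t)-e^{-t},\qquad
\Prob(\MI_S<R)\le\Prob(J<R+t)+C(\gamma)/t .
\]
Since $|\log\omega_k|\lesssim|d_k-x_k|$, the second and third absolute central moments of the $\log\omega_k$ add up to $\lesssim\sum_kp_k\le\gamma N$. So $\mathcal V$ is of order $N$. By the Berry--Esseen theorem, the distribution function of $(J-U)/\sqrt{\mathcal V}$ is uniformly within $O(N^{-1/2})$ of the normal one.

Take $t=N^{1/4}$ and $R=U+z_\epsilon\sqrt{\mathcal V}\pm bN^{1/4}$, with $b$ a large constant. For large $N$, the first bound exceeds $\epsilon$ with the plus sign, and the second is below $\epsilon$ with the minus sign. \qed

\subsection{Proof of Corollary \ref{cor:power}}

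For $u>0$ define $\mu_k(u)$ and $n_k(u)$ by
\[
\E\big(\mu_k(u)-u/\zeta_k\big)^+=\bar P_k,\qquad
\frac1{n_k(u)}=\E\frac1{\max(u,\mu_k(u)\zeta_k)},
\]
where the positive part is $0$ if $\zeta_k=0$. Both functions are continuous and strictly increasing, and they tend to infinity with $u$. Moreover,
\[
1-\frac{u}{n_k(u)}=\E\Big(1-\frac{u}{\mu_k(u)\zeta_k}\Big)^+=\frac{\bar P_k}{\mu_k(u)} .
\]
Set
\begin{equation}
\label{eq:Apower}
A_k(n_k(u))=\bar P_k/\mu_k(u)\quad(u>0),\qquad A_k(\nu)=1\quad(0<\nu\le n_k(0+)).
\end{equation}
If $n_k(0+)>0$, the preceding identity shows that $A_k$ is continuous there. So Lemma \ref{lem:alg} applies.

Since $\alpha_k<1$, we have $\nu_k=n_k(u_k)$ for some $u_k>0$. Put $\mu_k=\mu_k(u_k)$ and $d_k=(\mu_k\zeta_k-u_k)^+$. Then $1-\alpha_k=u_k/\nu_k$, and so $\omega_k=\max(u_k,\mu_k\zeta_k)/\nu_k$. Thus (\ref{eq:P1}) holds and we have a profile. For any design with power control,
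\[
\E\frac{\|v_k\|^2}{\omega_k}=\nu_k\,\E\frac{\zeta_k\pi_k}{\max(u_k,\mu_k\zeta_k)}\le\frac{\nu_k\bar P_k}{\mu_k}=x_k .
\]
This is (\ref{eq:only}), so the proof of Theorem \ref{thm:main}(a) applies. The last statement follows from Theorem \ref{thm:main}(b). \qed

\subsection{Proof of Proposition \ref{prop:program}}

Each $\psi_k$ is an infimum of affine functions, and so is concave. Padakandla \& Sundaresan \cite[Sec.~2]{PS} prove that $\mathcal G$ is convex, and that it does not decrease when the partial sums of its argument increase with the total fixed. For $\lambda\in[0,1]$, the partial sums of $(\lambda\alpha+(1-\lambda)\alpha')^\downarrow$ are at most those of $\lambda\alpha^\downarrow+(1-\lambda)\alpha'^\downarrow$, and the totals agree. So $\alpha\mapsto\mathcal G(\alpha^\downarrow)$ is convex.

Fix a profile. By (\ref{eq:P1}) and concavity, $T_k(\nu_k)=\alpha_k+\E\log\omega_k$. The function $y\mapsto y\log\nu_m-g_m(y)$ is maximized over $[0,1)$ at $y_m$, with value $-\log(1-y_m)-y_m$. Let $\alpha'\in\mathbb R_+^K$, and let $y'$ be feasible for $\alpha'^\downarrow$, padded with zeros to length $K$. Then
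\begin{equation}
\label{eq:weak}
\sum_k\psi_k(\alpha_k')-\sum_{m\le L}g_m(y_m')\le U+\sum_k(\alpha_k'-y_k')\log\nu_k\le U .
\end{equation}
The last step uses the rearrangement inequality and summation by parts, since $\nu$ is nonincreasing.

We claim equality at $(\alpha',y')=(\alpha,y)$. If a block ends at $j<K$, then (\ref{eq:P2}) gives $\alpha_j\ge y_j\ge y_{j+1}\ge\alpha_{j+1}$. So $\alpha=\alpha^\downarrow$, and $y$ is feasible for it. The last sum in (\ref{eq:weak}) vanishes block by block. Finally,
\[
\alpha_k\theta+T_k(e^\theta)\ge\alpha_k\theta+\alpha_k+\E\log(1-\alpha_k+d_ke^{-\theta}),
\]
with equality at $\theta=\log\nu_k$. The right side is convex in $\theta$, and by (\ref{eq:eff}) its derivative vanishes at that point. So the infimum that defines $\psi_k(\alpha_k)$ is attained at $\nu_k$, and the first inequality in (\ref{eq:weak}) is an equality too. \qed

\end{document}
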